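# Euler tours selected by generalized empirical principal curves under small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g:[0,1]\to\mathbb R^d$, $d\ge2$, be a rectifiable curve with finitely many transversal crossings, observed through points $X_i^n=g(U_i^n)+\varepsilon_i^n$ with vanishing noise. Delattre and Fischer showed that generalized empirical principal curves recover the image of $g$. This image can be drawn in one stroke in several ways, and we ask which of them principal curves choose.

Suppose that the length approaches the true length from below, or is selected by a vanishing penalty, at a pace which is slow compared with the resolution of the data. We prove that the limit is never $g$: it turns at every crossing. Under uniform sampling, it is an Euler tour whose total turning angle is maximal, whereas that of $g$ is minimal. This answer does not depend on the distortion function. The tour is given by a greedy rule and, for a closed plane curve, by a maximum spanning tree. No smoothness is required away from the crossings.

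## 1 Introduction

### 1.1 Preliminary picture of the selection result

Delattre and Fischer (2019) estimate the image of a curve $g$ from noisy points whose positions $U_i^n$ along the curve are not observed. Their estimator is a principal curve with a length constraint. It converges in Hausdorff distance even when $g$ has loops.

A principal curve also puts the observations in order, and this is often the reason for fitting it. When $g$ has loops, its image is a graph, and all Euler tours of this graph have the same length and fit the data equally well. Do principal curves converge as curves, and if so, to which tour?

We show that they obey a selection principle. Suppose for instance that $g$ has one crossing, $g(t)=g(t')$ with $t<t'$. Then principal curves run through the loop backwards, in every dimension. With many crossings and uniform sampling, the rule is as follows. Go through the crossings from the most acute to the most nearly perpendicular, and take the sharp turn whenever the choices made so far can still be completed to a single tour. For smooth $g$, this produces the tour of **largest total curvature**.

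The mechanism is that a straight passage cannot be shortened, while a corner can be rounded at little cost. The difficulty is that $g$ is merely rectifiable. Almost all of the missing length may be saved elsewhere, and the choice at the crossings is made at a scale which is not known in advance. We locate this scale by a stopping argument and show that the connections made there are those seen in the limit.

### 1.2 Related work

Principal curves go back to Hastie and Stuetzle (1989), and the length constraint to Kégl et al. (2000). We use the model and the general distortion functions of Delattre and Fischer (2019), whose theorem concerns the image only.

The closest result on the order is due to Warren et al. (2025). They prove, in compact metric spaces, that principal curves with a vanishing length penalty recover an *injective* generating curve, and hence the order of the data up to reversal. For noiseless samples of simple plane curves, Giesen (2000) recovers the order from the travelling salesman tour. Our theorem describes what happens when injectivity fails.

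In the plane, optimal curves are known to be injective. See Lu and Slepčev (2016) for the penalized problem with exponent $p\ge2$, and Delattre and Fischer (2020) for the constrained quadratic problem. The idea of reconnecting a curve at a double point appears in these works. Planar injectivity excludes a limit which crosses itself. It does not choose among the remaining tours, of which there may be exponentially many, and in dimension $d\ge3$ injectivity would exclude no tour. Kirov and Slepčev (2017) study the length scales of penalized principal curves and the onset of overfitting.

The combinatorial tools are classical. They are Kotzig's (1968) transformations of Euler tours and Bouchet's (1987) greedy algorithm for delta-matroids. Ellis-Monaghan et al. (2015) optimize prescribed turning costs over Euler tours, and solve the non-crossing 4-regular plane case by a spanning tree. What is new here is that the statistical problem generates such costs, and that their optimizers can be identified without computing them.

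### 1.3 Organization of the paper

Section 2 defines the model and attaches a weight to each tour. Section 3 states that principal curves select the tours of maximal weight, and describes these tours. The description is proved in Section 4 and the selection in Section 5. Two auxiliary lemmas are proved in the Appendix.

## 2 Definitions and notation

### 2.1 Notation

A curve is a continuous map $f:[0,1]\to\mathbb R^d$, with image $\operatorname{Im}f$ and length $\mathscr L(f)$. We write $d(x,K)$ for the Euclidean distance from $x$ to a set $K$, $\mathcal H^1$ for the one-dimensional Hausdorff measure, and $\|\cdot\|_\infty$ for the uniform norm.

Both theorems also hold, with the same proofs, in the *closed case*, where $[0,1]$ is replaced by $\mathbb R/\mathbb Z$ for $g$ and for the fitted curves.

### 2.2 Description of the model

Let $g$ be a curve of length $\ell\in(0,\infty)$ with constant speed, and let $\Gamma=\operatorname{Im}g$. We assume that each point of $\Gamma$ has one preimage, except for a finite set $\mathcal C$ of $m\ge1$ *crossings*. Each crossing $v$ has two preimages, both in $(0,1)$. At these two parameters, $g$ is differentiable, and the two derivatives have norm $\ell$ and are linearly independent. Let $\beta_v\in(0,\pi/2]$ be the angle between the two tangent lines. Note that $\mathcal H^1(\Gamma)=\ell$.

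The observations are
$$X_i=g(U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where the dependence on $n$ is left implicit. The $U_i$ are independent with law $\mu$. This law has a density $\rho\ge c>0$ which is continuous at the $2m$ crossing parameters.

The distortion $V:\mathbb R_+\to\mathbb R_+$ is lower semi-continuous and strictly increasing, with $V(0)=0$ and $V(x+y)\le C(V(x)+V(y))$. To these conditions of Delattre and Fischer we add that, for some $p>0$,
$$V(x)/x^p\to1\qquad(x\to0).$$
This covers $V(x)=x^p$ and, with $p=1$, $V(x)=x/(1+x)$. Put
$$\Delta_n(f)=\frac1n\sum_{i=1}^nV(d(X_i,\operatorname{Im}f)),\qquad G_n(L)=\min_{\mathscr L(f)\le L}\Delta_n(f),$$
and let $\hat f_{n,L}$ be an $L$-Lipschitz minimizer.

A *resolution* is a possibly random sequence $b_n\ge(\log n)/n$, tending to $0$ in probability, such that with probability tending to one
$$\frac1n\sum_{i=1}^nV(|\varepsilon_i|)\mathbf 1_{\{|\varepsilon_i|>b_n\}}\le b_n^{p+1}.\tag{2.2}$$
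Our only assumption on the noise is that a resolution exists. This follows from the assumption of Delattre and Fischer that $\nu_n=\frac1n\sum_iV(|\varepsilon_i|)\to0$ in probability: take $b_n=(\log n)/n+\nu_n^{1/(p+1)}$. For Gaussian noise of standard deviation $\sigma_n\to0$, Markov's inequality allows $b_n=(\log n)/n+C\sigma_n\sqrt{\log(1/\sigma_n)}$.

To convert a lack of length into a distance, set
$$h(f)=\max_{x\in\Gamma}d(x,\operatorname{Im}f),\qquad H(\delta)=\inf\{h(f):\mathscr L(f)\le\ell-\delta\}.$$

**Lemma 2.1.** *We have $H(\delta)>0$ for $0<\delta\le\ell$. If $g$ is of class $C^2$, then $H(\delta)\ge c_g\delta$ for some $c_g>0$.*

The proof is in Section A.1.

### 2.3 Tours and their weights

The set $\Gamma$ is a finite graph whose vertices are the crossings and the ends of $g$. A *tour* is a constant-speed curve which runs through each edge exactly once.

Four *arms* leave each crossing. The two arms associated with a crossing parameter $t$ are $g_a(s)=g(t\pm s/\ell)$, for small $s\ge0$. They have unit directions $e_a=\pm g'(t)/\ell$ and density $\rho_a=\rho(t)/\ell$.

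At each crossing $v$, a tour $\varphi$ joins the four arms in two pairs. This pairing is its *transition* at $v$. Both passages turn by the same angle $\alpha_v(\varphi)$, namely the angle between $-e_a$ and $e_{a'}$ for a pair $\{a,a'\}$. The three transitions have angles $0$, $\beta_v$ and $\pi-\beta_v$, and are called *straight*, *blunt* and *sharp*. When $\beta_v=\pi/2$, the last two names are assigned arbitrarily. The total turning angle at the crossings is
$$\Theta(\varphi)=2\sum_{v\in\mathcal C}\alpha_v(\varphi).$$
Thus $\Theta(g)=0$. If $g$ is $C^2$, the total curvature of $\varphi$ is that of $g$ plus $\Theta(\varphi)$.

Fix a crossing and a transition. A *pattern* of radius $R$ consists of two rectifiable curves, one joining $Re_a$ to $Re_{a'}$ for each pair $\{a,a'\}$. If $K$ is the union of their images, its *saving* and *distortion* are
$$S=4R-(\text{total length}),\qquad D=\sum_a\rho_a\int_0^Rd(se_a,K)^p\,ds.$$
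Let $\kappa$ be the smallest nonnegative constant such that $S\le\kappa D^{1/(p+1)}$ for all patterns. It is finite by Lemma 4.2. Write $\kappa_v(\varphi)$ for the constant of the transition of $\varphi$ at $v$, and define
$$W(\varphi)=\sum_{v\in\mathcal C}\kappa_v(\varphi)^{1+1/p},\qquad\mathcal E^*=\{\text{tours which maximize }W\}.$$

## 3 Main result

**Theorem 3.1.** *Consider Model (2.1), with resolution $b_n$. Let the possibly random length $L_n$ be chosen in one of the following ways, all convergences being in probability.*

*(a) Constraint: $p\ge1$ and $L_n=\ell-\delta_n$, where $\delta_n>0$, $\delta_n\to0$ and $b_n/H(\delta_n)\to0$.*

*(b) Penalty: $p>0$ and $L_n$ minimizes $G_n(L)+\lambda_nL$ over $L\ge0$, where $\lambda_n>0$, $\lambda_n\to0$ and $b_n^p/\lambda_n\to0$.*

*Then*
$$\inf_{\varphi\in\mathcal E^*}\|\hat f_{n,L_n}-\varphi\|_\infty\to0\quad\text{in probability.}$$

**Theorem 3.2.**

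*(i) Every tour in $\mathcal E^*$ turns at every crossing, so $g\notin\mathcal E^*$. It also maximizes, among all tours, the number of crossings where the turn exceeds $\pi/2$.*

*(ii) Suppose that $\rho$ has the same value at all crossing parameters, as it does under uniform sampling. Then, whatever $V$ is, $\mathcal E^*$ is the set of tours which maximize $\Theta$. If the $\beta_v$ are distinct and less than $\pi/2$, the optimal transitions are unique. They are found by taking the crossings in order of increasing $\beta_v$, and choosing the sharp transition if the choices can still be completed to a tour, and the blunt one otherwise.*

*(iii) Under the density assumption of (ii), let $g$ be a closed plane curve. Colour the faces of $\Gamma$ as a checkerboard. Form the graph whose vertices are the black faces and whose edges are the crossings, and weight each crossing by the opening angle of its black corners. Then $\mathcal E^*$ consists of the tours which go around a maximum spanning tree of this graph.*

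We first discuss the conditions on the length. By Lemma 2.1, condition (a) holds whenever $\delta_n\to0$ slowly enough, and for a $C^2$ curve it holds as soon as $b_n=o(\delta_n)$. Some gap is necessary, since without noise and with $L_n=\ell$ every tour is a minimizer.

For $V(x)=x^2$ and Gaussian noise, condition (b) reads
$$\sigma_n^2\log(1/\sigma_n)+(\log n/n)^2\ll\lambda_n\ll1.$$
The noise term is within a logarithm of the order $\sigma_n^2$, below which Kirov and Slepčev (2017) find that even a straight line is unstable.

Next, consider the consequence for the latent variables when $g$ is open. Let $T(f,x)=\max\arg\min_t|x-f(t)|$ be the projection index. If $f$ is close to a tour $\varphi$ and $y$ is close to $x\in\Gamma\setminus\mathcal C$, then $T(f,y)$ is close to $\varphi^{-1}(x)$. Theorem 3.1 therefore gives
$$\min_{\varphi\in\mathcal E^*}\frac1n\sum_{i=1}^n\big|T(\hat f_{n,L_n},X_i)-\varphi^{-1}(g(U_i))\big|\to0\quad\text{in probability.}$$
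The map $\varphi^{-1}\circ g$ permutes and flips intervals, with a jump at each crossing parameter. So the estimated order is broken at every crossing, even without noise. This map preserves Lebesgue measure, and hence the class of laws with density at least $c$. The criterion of Delattre and Fischer, which compares the projection indices with that class, cannot detect the error in the limit.

The theorem does not cover length constraints above $\ell$, tangential contacts or triple points. We do not know whether (a) extends to $p<1$. The assumption $p\ge1$ is used once, in Lemma 5.2.

## 4 The problem at one crossing and the optimal tours

We begin with a lower bound on the length needed to stay close to an arc.

**Lemma 4.1.** *Let $A$ be a simple rectifiable arc, $h>0$ and $N=\{x:d(x,A)<3h\}$. Assume that the arc-length coordinate of $A$ extends to a locally $k$-Lipschitz function on $N$. Consider finitely many rectifiable curves, none contained in $N$, whose union comes within distance $h$ of every point of $A$. Their total length inside $N$ is at least $\mathscr L(A)/k$.*

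*Proof.* Take a maximal time interval that one of the curves spends in $N$, and during which it comes within $h$ of $A$. Let $q$ be the length travelled between the first and the last such time. At least one end of the interval is mapped to $\partial N$, so the whole piece has length at least $q+2h$.

Any two points of $A$ within $h$ of the piece are joined in $N$ by a path of length at most $q+2h$. All such points therefore lie in a subarc of length at most $k(q+2h)$. These subarcs cover $A$, and we sum over the pieces. ∎

Up to isometry, a crossing with a transition is determined by its two densities and the turning angle $\alpha$. For fixed densities we may thus write $\kappa=\kappa(\alpha)$.

**Lemma 4.2.** *We have $\kappa(0)=0$. On $(0,\pi)$, the function $\kappa$ is finite, positive and strictly increasing.*

*Proof.* For the straight transition both curves have length at least $2R$, so $\kappa=0$. For $\alpha>0$, the pattern made of two chords has $S>0$, so $\kappa>0$.

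To prove finiteness, take a pattern and let $h$ be the maximum of $d(se_a,K)$ over the four arms and $s\le R$. If $h=0$, then $K$ contains the cross and $S\le0$. Otherwise, choose $C$, depending only on the angle, such that the segments $[Ch,R]e_a$ have disjoint $3h$-neighbourhoods. Lemma 4.1 gives $S\le4Ch$, a bound which is trivial when $R\le Ch$. Moreover, $s\mapsto d(se_a,K)$ is $1$-Lipschitz and vanishes at $R$, so $D\ge\min_a\rho_a\,h^{p+1}/(p+1)$. Hence $\kappa<\infty$.

Now let $0<\phi<\phi'<\pi/2$, and take a pattern with turning angle $2\phi$. Projecting it onto the plane of the cross does not decrease $S$ or increase $D$, so we assume it is planar. Choose coordinates in which the arms are $(\pm\cos\phi,\pm\sin\phi)$ and the two upper arms are paired. Orient both curves from left to right, and write their velocity as $(x\cos\phi,y\sin\phi)$. Then $\int x=2R$ along each curve, so that
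$$S=\int F(\sin^2\phi),\qquad F(w)=x-\sqrt{x^2+(y^2-x^2)w},$$
where the integral runs over both curves. For each $(x,y)$, the function $F$ is convex on $[0,1]$ and $F(0)\le0$. Therefore $F(w)/w$ is nondecreasing.

Apply the linear map $\operatorname{diag}(\cos\phi'/\cos\phi,\ \sin\phi'/\sin\phi)$. Its norm is $k=\sin\phi'/\sin\phi>1$, and it is isometric on each arm. We obtain a pattern with turning angle $2\phi'$, saving $S'\ge k^2S$ and distortion $D'\le k^pD$. Thus
$$k^2S\le\kappa(2\phi')\,k\,D^{1/(p+1)},$$
and $\kappa(2\phi')\ge k\,\kappa(2\phi)>\kappa(2\phi)$. ∎

Call a tour *turning* if it has no straight transition. Its transitions are then described by the set of crossings where it is sharp. Let $\mathcal F$ be the family of these sets. The next lemma is due to Kotzig (1968) and Bouchet (1987). We include its short proof.

**Lemma 4.3.** *(i) Given a tour and a crossing, there is a tour whose transition differs at that crossing and nowhere else.*

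*(ii) Let $w_v\ge0$ for $v\in\mathcal C$. A set $A\in\mathcal F$ maximizes $\sum_{v\in A}w_v$ if and only if it maximizes $\operatorname{Card}(A\cap\{w>t\})$ for every $t\ge0$.*

*Proof.* For (i), reverse the part of the tour between its two visits to the crossing. In particular, $\mathcal F$ is not empty.

For (ii), join the two ends of $g$ by an abstract edge if $g$ is open, so that tours become circuits. Let $A,B\in\mathcal F$ and $v\in A\triangle B$. We claim that $A\triangle\{v,v'\}\in\mathcal F$ for some $v'\in A\triangle B$, possibly equal to $v$.

Switching the transition of $A$ at $v$ gives one circuit or two. In the first case, take $v'=v$. In the second, the circuit of $B$ passes from an edge of one circuit to an edge of the other at some crossing $v'$. Its transition there differs from the current one, so $v'\in A\triangle B$ and $v'\ne v$. Switching at $v'$ merges the two circuits, which proves the claim.

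List the crossings by nonincreasing $w_v$, and let $A^*\in\mathcal F$ have the lexicographically largest indicator vector. Fix an initial segment $E$ of the list. Among the maximizers of $\operatorname{Card}(A\cap E)$, let $A$ be lexicographically largest. If $A\ne A^*$, the first element $v$ of $A\triangle A^*$ belongs to $A^*$. The claim then gives a lexicographically larger set with at least as many elements in $E$, a contradiction.

So $A^*$ maximizes all these cardinalities at once. Assertion (ii) follows from
$$\sum_{v\in A}w_v=\int_0^\infty\operatorname{Card}(A\cap\{w>t\})\,dt,$$
because the integrand is a right-continuous step function. ∎

*Proof of Theorem 3.2.* By Lemmas 4.2 and 4.3(i), a straight transition can be changed, leaving the others fixed, so as to increase both $W$ and $\Theta$. We may therefore restrict attention to turning tours. For these, $W$ is a constant plus $\sum_{v\in A}w_v$, where
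$$w_v=\kappa_v(\pi-\beta_v)^{1+1/p}-\kappa_v(\beta_v)^{1+1/p}\ge0.$$
By Lemma 4.2, $w_v>0$ exactly when $\beta_v<\pi/2$. Lemma 4.3(ii) with $t=0$ completes the proof of (i).

Similarly, $\Theta$ is a constant plus $\sum_{v\in A}w'_v$, with $w'_v=2(\pi-2\beta_v)$. Under the assumption of (ii), the function $\kappa_v$ does not depend on $v$. Both $w_v$ and $w'_v$ are then strictly decreasing functions of $\beta_v$ which vanish at $\pi/2$. They have the same family of superlevel sets, hence the same maximizers. If the weights are distinct and positive, the only maximizer is $A^*$, which is the output of the stated rule.

For (iii), we use Kotzig's bijection between turning tours of a 4-regular plane graph and spanning trees of its graph of black faces (see Ellis-Monaghan et al., 2015, Section 5.1). The tour follows the white corners at the crossings in the tree, and the black corners elsewhere. If the black corners at $v$ have opening $\gamma_v$, it turns by $\gamma_v$ in the first case and by $\pi-\gamma_v$ in the second. All spanning trees have the same number of edges, so $\Theta$ is a constant plus four times the weight of the tree. ∎

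## 5 Proof of Theorem 3.1

Write $\hat f_n=\hat f_{n,L_n}$, and let $\mu_n$ be the empirical law of the $U_i$. Apply Bernstein's inequality to the intervals whose ends are quantiles of $\mu$ of orders $j/n$. A union bound shows that, with probability tending to one, all intervals $I$ satisfy
$$|\mu_n(I)-\mu(I)|\le C\Big(\sqrt{\mu(I)\tfrac{\log n}n}+\tfrac{\log n}n\Big).\tag{5.1}$$

By the subsequence criterion for convergence in probability, we may fix a realization for which (2.2) and (5.1) hold for large $n$ and the assumed convergences hold. It suffices to find, within any subsequence, a further one along which $\hat f_n$ converges to an element of $\mathcal E^*$. We do not relabel subsequences.

Call $i$ an *outlier* if $|\varepsilon_i|>b_n$. We will often use two consequences of (2.2) and (5.1).

- The proportion of outliers is at most $2b_n$, and $\frac1n\sum_iV(|\varepsilon_i|)\le Cb_n^p$.
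- If $\chi_n/b_n\to\infty$, then $\mu_n(I)/\mu(I)\to1$ uniformly over intervals of length at least $\chi_n$.

### 5.1 Step 1: limit tours and the cost of shortening

**Lemma 5.1.** *Along a subsequence, $L_n\to\ell$ and $\hat f_n$ converges uniformly to a tour $\varphi$.*

*Proof.* In case (a), compare $\hat f_n$ with the image of $g$ under the homothety of centre $g(0)$ and ratio $L_n/\ell$. In case (b), comparison with $g$ gives $\Delta_n(\hat f_n)+\lambda_nL_n\le Cb_n^p+\lambda_n\ell$. In both cases $\Delta_n(\hat f_n)\to0$ and $\limsup L_n\le\ell$.

It follows that $h(\hat f_n)\to0$, since otherwise a fixed proportion of the observations would stay away from the curve. By the Arzelà–Ascoli theorem, a subsequence converges to an $\ell$-Lipschitz curve $\varphi$ whose image contains $\Gamma$. The area formula gives
$$\ell\ge\mathscr L(\varphi)=\int\operatorname{Card}\varphi^{-1}(\{x\})\,d\mathcal H^1(x)\ge\mathcal H^1(\Gamma)=\ell.$$
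So $L_n\to\ell$, and $\varphi$ has constant speed, stays in $\Gamma$ and retraces no arc. It cannot turn back inside an edge. If $g$ is open, $\varphi$ must start and finish at the ends of $g$. Hence it is a tour. ∎

The next lemma contains all that we use of optimality. Its proof attaches short segments to a curve, a standard device in the average distance problem (Buttazzo and Stepanov, 2003).

**Lemma 5.2.** *Along a subsequence, there are $(\ell+o(1))$-Lipschitz curves $f_n$ converging uniformly to $\varphi$, and positive numbers $z_n\to0$, $\xi_n$, $\lambda'_n$, with*
$$\xi_n=o(z_n),\qquad b_n=o(z_n),\qquad b_n^p=o(\lambda_n'),$$
*which have the following properties. For every curve $f$,*
$$\mathscr L(f)\le\mathscr L(f_n)-\xi_n\ \Longrightarrow\ \Delta_n(f)\ge\Delta_n(f_n)+z_n^{p+1}.\tag{5.2}$$
*For every curve $f$ meeting $\Gamma$ and every $t\ge z_n$,*
$$\mathscr L(f)\le\mathscr L(f_n)-t\ \Longrightarrow\ \Delta_n(f)\ge\Delta_n(f_n)+\lambda'_nt.\tag{5.3}$$

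*Proof.* In case (b), $\hat f_n$ minimizes $\Delta_n+\lambda_n\mathscr L$. Take $f_n=\hat f_n$, $\lambda_n'=\lambda_n$, $z_n=(b_n\lambda_n^{1/p})^{1/2}$ and $\xi_n=z_n^{p+1}/\lambda_n$.

In case (a), let $h_n=h(\hat f_n)$, attained at $x_n=g(t_n)$. Since $h_n\ge H(\delta_n)$, we have $b_n=o(h_n)$. For $0\le s\le1/2$, and with a sign that keeps the parameter in $[0,1]$, put
$$\gamma_n(s)=\frac{g(t_n\pm h_ns/\ell)-x_n}{h_n},\qquad K_n=\frac{\operatorname{Im}\hat f_n-x_n}{h_n}\cap\bar B(0,2).$$
The intersection with the ball does not affect distances from $\gamma_n(s)$. Along a subsequence, $\gamma_n\to\gamma$ uniformly and $K_n\to K$ in Hausdorff distance. Both $\gamma$ and $q(s)=d(\gamma(s),K)\in[1/2,1]$ are Lipschitz.

Choose $s_0\in(0,1/2)$ at which both are differentiable. Let $y\in K$ be nearest to $\gamma(s_0)$, and let $e$ be the unit vector from $y$ towards $\gamma(s_0)$. The nonnegative function $|\gamma(s)-y|-q(s)$ vanishes at $s_0$ and is differentiable there, so it is $o(|s-s_0|)$. For fixed $M$ and $\theta\to0$, it follows that
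$$|\gamma(s)-y-\theta e|=q(s)-\theta+o(\theta)\quad\text{uniformly for }|s-s_0|\le M\theta.$$

Fix $\theta=\theta(M)\le1$ so small that the right-hand side is at most $q(s)-\theta/2$. Choose $y_n\in K_n$ with $y_n\to y$. At the point $x_n+h_ny_n$, insert into $\hat f_n$ a segment of length $\theta h_n$ in direction $e$, travelled out and back. Call the result $f_n$. The added length is $\xi_n=2\theta h_n$.

For large $n$, every non-outlier coming from the arc $|s-s_0|\le M\theta$ gets closer to the curve by at least $\theta h_n/4$, starting from a distance of order $h_n$. The proportion of these observations is at least a constant times $M\theta h_n$. No observation gets farther away. Since $p\ge1$,
$$G_n(L_n)-\Delta_n(f_n)\ge c_1M\theta^2h_n^{p+1}\ge c_1M(\theta h_n)^{p+1}=:z_n^{p+1},$$
where $c_1>0$ does not depend on $M$ or $\theta$. This implies (5.2), because the curves considered there have length at most $L_n$. Moreover $\xi_n/z_n=2(c_1M)^{-1/(p+1)}$. We now let $M$ grow to infinity with $n$, slowly enough that the last display remains true, $z_n\to0$ and $b_n=o(z_n)$.

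To prove (5.3), let $\chi_n=\min(z_n/8,H(\delta_n))$, so that $b_n=o(\chi_n)$. If a curve meets $\Gamma$ and has length at most $L_n$, then some $x\in\Gamma$ is at distance exactly $\chi_n$ from it. A detour to $x$ costs length $2\chi_n$. Consider the non-outliers coming from an arc of length $\chi_n/8$ which contains $x$. Their distance falls from at least $3\chi_n/4$ to at most $\chi_n/4$, so $\Delta_n$ decreases by at least $c_2\chi_n^{p+1}$.

A curve $f$ as in (5.3) has length at most $L_n-t/2$. We can therefore add $\lfloor t/(4\chi_n)\rfloor\ge t/(8\chi_n)$ successive detours without exceeding $L_n$. This gives $\Delta_n(f)\ge G_n(L_n)+c_2\chi_n^pt/8$, and we take $\lambda_n'=c_2\chi_n^p/8$. ∎

### 5.2 Step 2: the transitions persist at small scales

From now on, $a$ ranges over all $4m$ arms, and $v$ denotes the crossing of the arm under consideration. Put
$$r(x)=d(x,\operatorname{Im}f_n),\qquad\Gamma(R)=\bigcup_ag_a([0,R)),\qquad\zeta=\tfrac1{100}\min_v\sin\beta_v.$$
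We fix a small $\eta>0$ and then take $n$ large depending on $\eta$. Constants $C$ depend only on $g$, $\rho$ and $V$.

Choose $R_0$ much smaller than the edge lengths and the distances between crossings. We also require that, for $s\le R_0$,
$$|g_a(s)-v-se_a|\le\eta s,$$
and that the sampling density per unit length on this part of the arm be at most $2\rho_a$. Choose $R_1\le R_0/8$ such that every point of $\Gamma\cap\bar B(v,3R_1)$ has the form $g_a(s)$, with $a$ an arm at $v$ and $s\le R_0/4$.

Define
$$u(R)=\Big(z_n^{p+1}+\sum_a\rho_a\int_0^Rr(g_a(s))^p\,ds\Big)^{1/(p+1)},\qquad R_n=\max\{R\le R_0:u(R)\ge\eta R\}.$$
Since $u(R_0)\to0$, we have $R_n\to0$ and
$$u_n:=u(R_n)=\eta R_n\ge z_n,\qquad u(R)\le\eta R\quad\text{for }R_n\le R\le R_0.\tag{5.4}$$
If a nonnegative $1$-Lipschitz function takes the value $y$ on an interval of length $w$, the integral of its $p$-th power there is at least $\min(y,w)^{p+1}/C$. Applying this with (5.4) at radius $4R$ gives
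$$r\le C\eta R\ \text{ on }\Gamma(3R),\qquad\text{for }R_n\le R\le R_0/4.\tag{5.5}$$

The tour $\varphi$ makes $2m$ passages through crossings. We call $R\in[R_n,R_1]$ *good* if $f_n$ has $2m$ pieces, called *strands*, with the following properties. They occupy disjoint time intervals, one for each passage and in the same order, and:

1. the strand for a passage from $a$ to $a'$ starts within $4\zeta R$ of $v+Re_a$ and ends within $4\zeta R$ of $v+Re_{a'}$;
2. their total length is at most $(4m+C_0\eta)R$;
3. outside the strands, $f_n$ stays at distance at least $R$ from $\mathcal C$.

The constant $C_0$ is fixed in Lemma 5.5. It affects how small $\eta$ must be, but not the constants $C$.

Cut each strand at its midpoint in length. Denote the half associated with arm $a$ by $f_a:[0,R]\to\mathbb R^d$, parameterized with constant speed from the midpoint outwards. We say that a point $y\in\operatorname{Im}f_n$ *serves* $x\in\Gamma$ if $|y-x|\le2r(x)$.

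**Lemma 5.3.** *Let $R$ be good.*

*(i) We have $|f_a(t)-v-te_a|\le\zeta R$ for $0\le t\le R$.*

*(ii) Every point which serves some $g_a(s)$ with $s\le3R/4$ lies on a strand at $v$.*

*(iii) If $f_a(t)$ serves $x$, then $x=g_{a'}(s)$ for an arm $a'$ at $v$, with $|f_a(t)-x|\le C\eta R$ and $|s-t|\le2\zeta R$. If $\max(s,t)\ge R/10$, then $a'=a$.*

*Proof.* By (5.5), a point serving $g_a(s)$ with $s\le(1-C\eta)R$ lies in the open ball $B(v,R)$. By property 3, it lies on a strand. The strands at other crossings are too far away, which proves (ii). This also shows that the two strands at $v$ come within $C\eta R$ of every point of the cross $v+\bigcup_a[0,R]e_a$.

Suppose that (i) fails for a sequence of configurations with $\eta\to0$. Rescale by $1/R$ around each crossing and pass to a uniform limit. The two limit curves at each crossing cover a cross of length $4$, and the sum of all lengths is at most $4m$. So each pair stays in its cross and retraces no arc. The four tips must then be endpoints, and property 1 identifies them. Each limit curve is therefore the broken line from $e_a$ through $0$ to $e_{a'}$. The lengths of the rescaled strands tend to $2$, so the limit has unit speed. This contradicts the failure of (i).

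In (iii), we have $|x-v|\le2R+2r(x)\le3R_1$ for large $n$. Hence $x=g_{a'}(s)$ with $s\le R_0/4$. If $s\ge R$, then (5.5) at radius $s$ gives $(1-\eta)s\le2R+C\eta s$. So $s<3R$ in all cases, and $r(x)\le C\eta R$. By (i), $|te_a-se_{a'}|\le2\zeta R$. If $a'\ne a$, the left-hand side is at least $\max(s,t)\sin\beta_v\ge100\zeta\max(s,t)$. ∎

Let $R$ be good and $R'\in[R/4,3R/4]$. Define $\tau_a$ as the smallest $t$ such that $f_a(t)$ serves a point of $\Gamma\setminus\Gamma(R')$. By Lemma 5.3, the point $g_a(R')$ is served on $f_a$, so $\tau_a$ exists. The same lemma shows that $f_a(\tau_a)$ serves a point $g_a(s_a)$ with
$$s_a\ge R',\qquad\tau_a\ge R'-2\zeta R,\qquad|f_a(\tau_a)-g_a(s_a)|\le C\eta R.\tag{5.6}$$
To *cut at $R'$* means to remove from $f_n$ all the pieces $f_a|_{[0,\tau_a)}$.

**Lemma 5.4.** *Let $f$ be a curve whose image contains what remains after cutting at $R'$. When $f_n$ is replaced by $f$, the contribution to $\Delta_n$ of the indices with $g(U_i)\notin\Gamma(R')$ increases by at most $Cb_n^pR$.*

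*Proof.* Let $x=g(U_i)\notin\Gamma(R')$, and suppose that the distance from $X_i$ increases. A point $y$ of $f_n$ nearest to $X_i$ has then been removed, so it does not serve $x$. Thus
$$2r(x)<|y-x|\le r(x)+2|\varepsilon_i|,$$
which gives $r(x)<2|\varepsilon_i|$ and $|y-x|\le4|\varepsilon_i|$. The points nearest to $x$ have been kept, so $d(X_i,\operatorname{Im}f)\le3|\varepsilon_i|$.

The outliers of this kind contribute at most $Cb_n^{p+1}$. For the other indices, $|y-x|\le4b_n$ forces $x\in\Gamma(3R)$. Their proportion is at most $CR$, and each has distortion at most $V(3b_n)$. ∎

**Lemma 5.5.** *For a suitable $C_0$, there is a good radius in $[2R_n,4R_n)$.*

*Proof.* We first check that $R_1$ is good. For each passage, take the time interval during which $\varphi$ is within arc length $(1+2\eta)R_1$ of that passage. Outside these intervals, $\varphi$ is at distance at least $(1-\eta)(1+2\eta)R_1>R_1$ from $\mathcal C$. Uniform convergence gives properties 1 and 3. The Lipschitz bound on $f_n$ gives property 2 if $C_0\ge9m$.

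It remains to show that if $R\ge2R_n$ is good, then so is $R/2$. Cut at $R'=3R/4$. Replace each removed piece by the arm $g_a([0,s_a])$, followed by the segment from $g_a(s_a)$ to $f_a(\tau_a)$.

The new curve contains $\Gamma(R')$, so the observations coming from $\Gamma(R')$ contribute at most $Cb_n^pR$. By Lemma 5.4, $\Delta_n$ increases in total by at most $Cb_n^pR$, which is less than $\lambda'_n\eta R$. Apply (5.3) with $t=\eta R\ge z_n$. It shows that the length has decreased by less than $\eta R$. With (5.6), we obtain
$$\sum_a\mathscr L(f_a|_{[0,\tau_a]})\le\sum_as_a+C\eta R.$$

Let $\tau'_a$ be the largest $t$ with $|f_a(t)-v|\le R/2$. By Lemma 5.3(i), $|\tau'_a-R/2|\le\zeta R$, and so $\tau_a'<\tau_a$. Form new strands from the pieces $f_a|_{[0,\tau'_a]}$. They satisfy properties 1 and 3 at radius $R/2$. Furthermore,
$$\mathscr L(f_a|_{[\tau_a',\tau_a]})\ge|f_a(\tau_a)-v|-R/2\ge s_a-R/2-C\eta R.$$
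Subtracting, the new strands have total length at most $(4m+C\eta)R/2$. This last $C$ does not depend on $C_0$, so we may take $C_0\ge C$. ∎

### 5.3 Step 3: comparison with another tour

Suppose that some tour $\psi$ has $W(\psi)>W(\varphi)$. We will contradict (5.2). Put $S_\varphi=W(\varphi)^{p/(p+1)}$. For any patterns with the transitions of $\varphi$, one at each crossing, Hölder's inequality gives
$$\sum_vS_v\le S_\varphi\Big(\sum_vD_v\Big)^{1/(p+1)}.\tag{5.7}$$

Dilating a pattern by $t$ multiplies $S$ by $t$ and $D$ by $t^{p+1}$. Prolonging it along the arms preserves $S$ and does not increase $D$. Take nearly extremal patterns for the transitions of $\psi$, dilated so that $D_v$ is slightly less than $\kappa_v(\psi)^{1+1/p}/W(\psi)$. Where $\psi$ is straight, take the cross itself. After prolonging, we have patterns for $\psi$ with a common radius $Q$, whose total distortion and total saving satisfy
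$$D_*<1,\qquad S_*>S_\varphi.\tag{5.8}$$
These patterns do not depend on $\eta$. We take $\eta\le1/Q$ and write $\omega=\eta^{1/(2p+2)}$.

**Choice of two cuts.** By (5.4), the sum $\sum_a\rho_a\int r(g_a(s))^p\,ds$ over $[R_n,R_n+\sqrt\eta R_n]$ is at most $C\sqrt\eta\,u_n^{p+1}$. By the pigeonhole principle, the same bound holds over $[\tilde R-\sqrt\eta R_n,\tilde R]$ for some $\tilde R\in[R_n/2,3R_n/4]$. The argument for (5.5) gives
$$r(g_a(s))\le C\omega u_n\quad\text{on both intervals.}\tag{5.9}$$

Take a good $R\in[2R_n,4R_n)$ and cut at $R'=R_n$, with $\tau_a$ and $s_a$ as in (5.6). Let $\tilde\tau_a$ be the largest $t$ such that $f_a(t)$ serves a point in the closure of $\Gamma(\tilde R)$. By Lemma 5.3 applied to $g_a(\tilde R)$, we have $\tilde\tau_a\ge\tilde R-2\zeta R\ge R/10$. Hence $f_a(\tilde\tau_a)$ serves a point $g_a(\tilde s_a)$ with $\tilde s_a\le\tilde R$, and
$$\tilde\tau_a\le\tilde R+2\zeta R<\tau_a.$$

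Put $y_a=f_a(\tau_a)-v$ and $\tilde y_a=f_a(\tilde\tau_a)-v$. We claim that
$$|y_a-R_ne_a|\le\langle y_a,e_a\rangle-R_n+C\omega u_n,\qquad|\tilde y_a-\tilde Re_a|\le\tilde R-\langle\tilde y_a,e_a\rangle+C\omega u_n.\tag{5.10}$$
Since $\eta$ is fixed and $R_n\to0$, we have $g_a(s)=v+se_a+o(u_n)$ uniformly for $s\le3R$.

If $s_a\le R_n+\sqrt\eta R_n$, then (5.9) places $y_a$ within $C\omega u_n$ of $s_ae_a$. As $s_a\ge R_n$, the first inequality follows.

Otherwise we use only that $y_a$ is within $Cu_n$ of $s_ae_a$. The component of $y_a-R_ne_a$ along $e_a$ is then at least $\sqrt\eta R_n/2$, and its orthogonal component is at most $Cu_n$. So its norm exceeds the former component by at most $Cu_n^2/(\sqrt\eta R_n)=C\sqrt\eta\,u_n\le C\omega u_n$.

The second inequality is proved in the same way, according to whether $\tilde s_a\ge\tilde R-\sqrt\eta R_n$ or not.

**The length removed.** Extend each piece $f_a|_{[0,\tilde\tau_a]}$ by a segment to $v+\tilde Re_a$. Up to translation, this gives patterns of radius $\tilde R$ with the transitions of $\varphi$. They contain the nearest points of all the $g_a(s)$ with $s\le\tilde R$, so their total distortion is at most $(1+o(1))u_n^{p+1}$. By (5.7) and (5.10),
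$$\sum_a\mathscr L(f_a|_{[0,\tilde\tau_a]})\ge\sum_a\langle\tilde y_a,e_a\rangle-(S_\varphi+C\omega+o(1))u_n.$$
The piece between $\tilde\tau_a$ and $\tau_a$ has length at least $\langle y_a-\tilde y_a,e_a\rangle$. The total length removed by the cut is therefore at least
$$\sum_a\langle y_a,e_a\rangle-(S_\varphi+C\omega+o(1))u_n.\tag{5.11}$$

**The length inserted.** Dilate the patterns (5.8) by $u_n$, prolong them to radius $R_n\ge Qu_n$, and centre them at the crossings. Join each end $v+R_ne_a$ to $f_a(\tau_a)$ by a segment.

The remaining pieces of $f_n$ connect the arms exactly as the edges of $\Gamma$ do, because the strands occur in the order of the passages of $\varphi$. Since $\psi$ is a tour, all the pieces, reversed where necessary, form a single curve $f$. By (5.10), the inserted length is at most
$$\sum_a\langle y_a,e_a\rangle-(S_*-C\omega)u_n.$$
Comparing with (5.11), for $\eta$ small and then $n$ large,
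$$\mathscr L(f_n)-\mathscr L(f)\ge\tfrac12(S_*-S_\varphi)u_n\ge\xi_n.\tag{5.12}$$

**The change in distortion.** We need one more lemma, proved in Section A.2.

**Lemma 5.6.** *If $K_n$ are compact sets with $d(\cdot,K_n)\le CR_n$ on $\Gamma(R_n)$, then*
$$\frac1n\sum_{i:\,g(U_i)\in\Gamma(R_n)}V(d(X_i,K_n))=\sum_a\rho_a\int_0^{R_n}d(g_a(s),K_n)^p\,ds+o(R_n^{p+1}).$$

For $K_n=\operatorname{Im}f_n$, the sum of integrals equals $u_n^{p+1}-z_n^{p+1}$. For $K_n=\operatorname{Im}f$, it is at most $(D_*+o(1))u_n^{p+1}$. By Lemma 5.4, the other observations add at most $Cb_n^pR=o(u_n^{p+1})$. Hence, for large $n$,
$$\Delta_n(f)-\Delta_n(f_n)\le z_n^{p+1}-(1-D_*-o(1))u_n^{p+1}<z_n^{p+1}.$$
Together with (5.12), this contradicts (5.2). So $\varphi\in\mathcal E^*$, which proves Theorem 3.1. ∎

## A Appendix

### A.1 Proof of Lemma 2.1

If $H(\delta)=0$, the Arzelà–Ascoli theorem gives a curve of length at most $\ell-\delta$ which covers $\Gamma$. This is impossible because $\mathcal H^1(\Gamma)=\ell$.

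Now let $g$ be $C^2$. Subdivide $\Gamma$, at the crossings and finitely many other points, into simple $C^2$ arcs. Arcs with a common endpoint leave it in different directions. Let $h>0$ be small, and remove a length $Ch$ from both ends of every arc. For $C$ large enough, the shortened arcs have disjoint $3h$-neighbourhoods.

On each neighbourhood, normal projection extends the arc-length coordinate to a locally $(1+Ch)$-Lipschitz function. A curve $f$ with $h(f)\le h$ meets all these neighbourhoods, so it is contained in none. Lemma 4.1 gives
$$\mathscr L(f)\ge\frac{\ell-Ch}{1+Ch}\ge\ell-C'h.$$
After increasing $C'$, the bound $\mathscr L(f)\ge\ell-C'h$ holds for all $h>0$. Thus $H(\delta)\ge\delta/C'$. ∎

### A.2 Proof of Lemma 5.6

We first replace $V(d(X_i,K_n))$ by $d(g(U_i),K_n)^p$. The outliers contribute $O(b_nR_n^p+b_n^{p+1})=o(R_n^{p+1})$ to either sum. The other indices form a proportion $O(R_n)$. For each of them the two terms differ by $o(R_n^p)$, uniformly, because $b_n=o(R_n)$ and $V(x)\sim x^p$.

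Next divide each $g_a([0,R_n])$ into $k$ arcs of equal length. By (5.1) and the continuity of $\rho$ at the crossing parameters, each arc carries a proportion $(1+o(1))\rho_aR_n/k$ of the points $g(U_i)$. The oscillation of $d(\cdot,K_n)^p$ on it is at most $Ck^{-\min(p,1)}R_n^p$. Letting $n\to\infty$ and then $k\to\infty$ gives the result. ∎
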